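\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HS}{\mathcal{HS}}

\title{Low-rank Approximation of Linear Maps by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of H\'eas and Herzet on the solution and the optimal error of rank-constrained least squares in Hilbert spaces. The usual proofs reduce the problem to the Schmidt--Eckart--Young theorem. Here one dimension count replaces both the reduction and that theorem. The proof is the same in finite and infinite dimension. It also covers two situations in which the original statement needs a correction.
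\end{abstract}

\section{Introduction}

Consider two Hilbert--Schmidt operators $X,Y:\U\to\V$ between separable Hilbert spaces, and an integer $k\ge 0$. This note concerns the problem
\begin{equation}\label{eq:prob0}
\argmin_{\rank(M)\le k}\ \|Y-MX\|_{\HS},
\end{equation}
which underlies reduced-rank regression and low-rank dynamic mode decomposition (DMD). The main theorem of H\'eas and Herzet \cite{HH} expresses a solution as an orthogonal projection of $YX^\dagger$ and evaluates its error.

For matrices, closed-form solutions have been found several times \cite{Izenman,Sondermann,FT,HH22}. A derivation by Li and Lim \cite{LL} is singled out in \cite{WLL} as simpler than those of \cite{Sondermann,FT}, and further proofs appear in \cite{RV}. For operators, Carere and Lie \cite{CL} solve a two-sided version of \eqref{eq:prob0} and show that its solutions can be unbounded.

The proofs in \cite{HH,FT,LL,RV,CL} all have two stages. The first uses a change of variables or an orthogonal splitting to turn \eqref{eq:prob0} into the approximation of a single operator. The second quotes the Schmidt--Eckart--Young theorem \cite{Schmidt,EY}. For matrices that theorem is the case $X=I$ of \eqref{eq:prob0}, and it is where the rank constraint is dealt with. Its own proof usually goes through Weyl's inequalities for the singular values of the residual \cite{Weyl}, or through a further projection followed by Fan's maximum principle \cite{Fan}.

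We prove the theorem in one stage. For any $M$ of rank at most $k$, we pick an orthonormal family on which $MX$ vanishes and on which $Y$ alone already produces the claimed error. Besides the singular value decomposition (SVD), which is needed to state the result, the only tool is that $j-1$ homogeneous linear equations in $j$ unknowns have a nonzero solution.

The device has classical roots. The first vector of the family is the one used in the textbook proof of low-rank approximation in the \emph{spectral} norm \cite[Theorem~2.4.8]{GVL}; see also \cite{LS} for an elementary treatment of other norms. Orthonormal vectors chosen along nested subspaces occur in Wielandt's minimax principle \cite{Wielandt}. A mirror image of our choice, made inside the approximating subspace, occurs in the inductive treatment of best-fit subspaces in \cite[Chapter~3]{BHK}. Our contribution is the observation that this choice, made in the kernel of $MX$, solves \eqref{eq:prob0} directly. None of these results is used below.

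\section{Problem Statement and Solution}

This section fixes the notation, poses the problem and states the theorem.

\subsection{Notations}

The spaces are real or complex, inner products are linear in their second argument, and $m=\min(\dim\U,\dim\V)\le\infty$. We write $\B(\U,\V)$ for the bounded operators and $\B_k(\U,\V)$ for those of rank at most $k$.

For $T\in\B(\U,\V)$, the number $\|T\|_{\HS}^2$ is the sum of the $\|Te_i\|^2$ over any orthonormal basis (ONB) $\{e_i\}$ of $\U$. We set $\|T\|_{\HS}=\infty$ if $T$ is unbounded. Every orthonormal family $\{u_j\}$ extends to an ONB, so
\begin{equation}\label{eq:family}
\|T\|_{\HS}^2\ \ge\ \sum_j\|Tu_j\|^2 .
\end{equation}
The operators with $\|T\|_{\HS}<\infty$ form the class $\mathcal S(\U,\V)$. Each has an SVD
\[
T=\sum_{i=1}^{m}\sigma_i^T\varphi_i^T\langle\psi_i^T,\cdot\rangle,
\qquad \sigma_1^T\ge\sigma_2^T\ge\dots\ge0,
\]
with orthonormal families $\{\varphi_i^T\}$ in $\V$ and $\{\psi_i^T\}$ in $\U$.

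The pseudo-inverse $X^\dagger$ of a bounded operator $X$ is defined on the dense subspace $\ran X\oplus(\ran X)^\perp$. It vanishes on $(\ran X)^\perp$ and sends $Xu$ to the component of $u$ orthogonal to $\ker X$. Thus $X^\dagger X$ is the orthogonal projector onto $(\ker X)^\perp$. For $X\in\mathcal S(\U,\V)$, the map $X^\dagger$ is bounded exactly when $\rank(X)<\infty$. A densely defined bounded map is identified with its continuous extension.

\subsection{Optimization Problem}

Given $X,Y\in\mathcal S(\U,\V)$, the problem posed in \cite{HH} is
\begin{equation}\label{eq:prob1}
\argmin_{M\in\B_k(\V,\V)}\|Y-MX\|_{\HS}.
\end{equation}
We allow more competitors, as in \cite{CL}. Call $M$ \emph{admissible} if it is a linear map into $\V$, bounded or not, whose rank is at most $k$ and whose domain contains $\ran X$.

\subsection{Closed-Form Solution}

The following theorem is proved in Section~\ref{sec:proof}.

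\begin{theorem}\label{thm}
Let $Z=YX^\dagger X$ and $P_k=\sum_{i=1}^{\min(k,m)}\varphi_i^Z\langle\varphi_i^Z,\cdot\rangle$. The admissible map
\[
M_k^\star=P_k\,Y\,X^\dagger
\]
minimizes $\|Y-MX\|_{\HS}$ over all admissible $M$. In particular, it solves \eqref{eq:prob1} whenever it is bounded, and hence whenever $X^\dagger$ is bounded. For any ONB $\{n_\ell\}$ of $\ker X$,
\begin{equation}\label{eq:error}
\|Y-M_k^\star X\|_{\HS}^2=\sum_{i=k+1}^{m}(\sigma_i^Z)^2
+\sum_{\ell}\sum_{j=1}^{m}(\sigma_j^Y)^2\,|\langle\psi_j^Y,n_\ell\rangle|^2 .
\end{equation}
\end{theorem}

\begin{remark}[Relation to the Original Statement]\label{rem:original}
Two assumptions are made in \cite{HH} outside the statement of the theorem. Its Section~2.1 takes $X^\dagger$ to be bounded. Its Section~4.2 treats $\{\psi_i^X\}_{i=\rank(X)+1}^m$ as an ONB of $\ker X$. Under these assumptions, choosing that family as $\{n_\ell\}$ gives exactly the theorem of \cite{HH}. Theorem~\ref{thm} needs neither assumption, whereas the original wording can fail if either is dropped.

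(a) Let $\U=\V=\ell^2$, $k=1$, $Xe_i=e_i/i$ and $Ye_i=e_1/i$. The operator $e_1\langle e_1+\dots+e_N,\cdot\rangle$ has squared error $\sum_{i>N}i^{-2}$, so the infimum in \eqref{eq:prob1} is $0$. However, $MX=Y$ forces $Me_i=e_1$ for all $i$, which no bounded $M$ satisfies. This phenomenon was pointed out in \cite[Section~4]{CL}.

(b) Let $\U=\mathbb R^2$, $\V=\mathbb R$, $k=1$, $X=(1\ \ 0)$ and $Y=(0\ \ 1)$. The optimal error is $1$, as \eqref{eq:error} states. Since $k=\rank(X)=m$, both sums in the formula of \cite{HH} are empty.
\end{remark}

The next complement shows that the boundedness proviso loses nothing: if \eqref{eq:prob1} has a solution at all, the formula supplies one. Closely related statements are in \cite[Sections~3 and~5]{CL}. It is proved in Section~\ref{sec:bounded} and plays no part in the proof of the theorem.

\begin{proposition}\label{prop}
The infimum of $\|Y-MX\|_{\HS}^2$ over $\B_k(\V,\V)$ always equals \eqref{eq:error}. It is attained if and only if $M_k^\star$ is bounded for some choice of the SVD of $Z$.
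\end{proposition}

\begin{remark}[Modified Hilbert--Schmidt Norm]
The weighted error $\|L(Y-MX)\|_{\HS}$, where $L=K^{1/2}$ for a positive semidefinite $K\in\B(\V,\V)$, is also considered in \cite{HH}. Apply Theorem~\ref{thm} to the pair $(X,LY)$. Its minimizer is $N=P_k'LYX^\dagger=P_k'Z'X^\dagger$, where $P_k'$ is built from $Z'=LZ$. Since $\ran N\subseteq\ran Z'\subseteq\ran L$, we have $LL^\dagger N=N$. As $LM$ is admissible whenever $M$ is, the map $L^\dagger N$ minimizes the weighted error over admissible maps.
\end{remark}

\section{DMD Particularizations}

In this section at least one of $\U$ and $\V$ is finite-dimensional. Then $X^\dagger$ is bounded and $M_k^\star$ solves \eqref{eq:prob1}.

\subsection{Unconstrained DMD}
If $k\ge\rank(Z)$, then $M_k^\star=P_kZX^\dagger=YX^\dagger$, the DMD operator of \cite{Tu}. Only the second term of \eqref{eq:error} remains.

\subsection{Low-rank DMD}
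For matrices, Theorem~\ref{thm} gives \cite[Theorem~4.1]{HH22}. Taking $X=I$ yields the Eckart--Young theorem as a corollary.

\subsection{Kernel-Based DMD}
Finitely many snapshots in a reproducing kernel Hilbert space \cite{WRK} lead to $\dim\U<\infty=\dim\V$. Both assumptions of Remark~\ref{rem:original} hold, so the statement of \cite{HH} applies unchanged.

\subsection{Continuous DMD}
A continuum of snapshots in $\V=\mathbb R^n$ leads to $\dim\U=\infty$. Here $\ker X$ is infinite-dimensional, and the index $\ell$ in \eqref{eq:error} must run over a whole basis of it.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Write $\sigma_i,\varphi_i,\psi_i$ for the singular triplets of $Z$. From now on we keep only those with $\sigma_i>0$, whether finitely or infinitely many. The operator $Z$ vanishes on $\ker X$ and agrees with $Y$ on $(\ker X)^\perp$. Since $\psi_i\perp\ker Z$, it follows that
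\begin{equation}\label{eq:psi}
\psi_i\perp\ker X\qquad\text{and}\qquad Y\psi_i=\sigma_i\varphi_i .
\end{equation}

\subsection{Closed-Form Solution $M_k^\star$}

Let $M$ be admissible. For each index $j>k$ in turn, choose a unit vector $u_j=\sum_{i\le j}c_i\psi_i$ such that
\[
MXu_j=0\qquad\text{and}\qquad u_j\perp u_{k+1},\dots,u_{j-1}.
\]
This is possible because $\rank(MX)\le k$, so the conditions amount to at most $k+(j-1-k)=j-1$ homogeneous linear equations in $c_1,\dots,c_j$. By \eqref{eq:psi},
\[
\|Yu_j\|^2=\sum_{i\le j}\sigma_i^2|c_i|^2\ \ge\ \sigma_j^2 ,
\]
and the $u_j$ together with the $n_\ell$ form an orthonormal family. As $MX$ vanishes on this family, \eqref{eq:family} gives
\begin{equation}\label{eq:key}
\|Y-MX\|_{\HS}^2\ \ge\ \sum_{j>k}\|Yu_j\|^2+\sum_\ell\|Yn_\ell\|^2
\ \ge\ \sum_{j>k}\sigma_j^2+\sum_\ell\|Yn_\ell\|^2 .
\end{equation}

The map $M_k^\star$ attains this bound. Indeed $M_k^\star X=P_kZ$, so $Y-M_k^\star X$ equals $Z-P_kZ=\sum_{j>k}\sigma_j\varphi_j\langle\psi_j,\cdot\rangle$ on $(\ker X)^\perp$ and equals $Y$ on $\ker X$. Its squared norm, computed in an ONB containing the $\psi_i$ and the $n_\ell$, is the right-hand side of \eqref{eq:key}.

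\subsection{Characterization of the Optimal Error Norm}

The SVD of $Y$ gives $\|Yn_\ell\|^2=\sum_{j=1}^m(\sigma_j^Y)^2|\langle\psi_j^Y,n_\ell\rangle|^2$. The right-hand side of \eqref{eq:key} is therefore that of \eqref{eq:error}. \qed

\section{Proof of Proposition~\ref{prop}}\label{sec:bounded}

We keep the notation of Section~\ref{sec:proof}. For any vectors $w_i\in\V$, the operator $M=\sum_{i\le k}\sigma_i\varphi_i\langle w_i,\cdot\rangle$ lies in $\B_k(\V,\V)$ and satisfies
\[
\|MX-M_k^\star X\|_{\HS}^2=\sum_{i\le k}\sigma_i^2\,\|X^*w_i-\psi_i\|^2 .
\]
This can be made arbitrarily small, because $\psi_i\in(\ker X)^\perp=\overline{\ran X^*}$. Together with Theorem~\ref{thm}, this gives the value of the infimum and the ``if'' part.

Conversely, let $M\in\B_k(\V,\V)$ attain the infimum. Then both inequalities in \eqref{eq:key} are equalities between finite quantities.

The second equality forces $\|Yu_j\|=\sigma_j$ for each $j>k$. Hence $u_j\in W_{\sigma_j}$, where $W_\sigma=\spn\{\psi_i:\sigma_i=\sigma\}$. Each $W_\sigma$ is finite-dimensional, so we can choose vectors $u_i$ for the indices $i\le k$ in such a way that $\{u_i:\sigma_i=\sigma\}$ is an ONB of $W_\sigma$ for every $\sigma$. The triplets $(\sigma_i,Zu_i/\sigma_i,u_i)$ then form an SVD of $Z$. Define $P_k$ and $M_k^\star$ from this SVD.

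Both $MX$ and $P_kZ$ vanish on the family $\{u_j\}_{j>k}\cup\{n_\ell\}$. On its orthogonal complement we have $Y=Z=P_kZ$, and the first equality in \eqref{eq:key} forces $Y-MX=0$ there. Thus $MX=P_kZ=M_k^\star X$. So $M_k^\star$ agrees with $M$ on $\ran X$ and vanishes on $(\ran X)^\perp$, and it is therefore bounded. \qed

\section{Conclusion}

The theorem of H\'eas and Herzet follows from evaluating the residual on one orthonormal family in the kernel of $MX$. The argument needs no SVD of $X$ or of the residual, no change of variables, no auxiliary minimization problem and no prior approximation theorem. Each vector of the family is found in a finite-dimensional space, so infinite dimension and unbounded competitors require no extra step.

\end{document}
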